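# Absorption at an insulated wall: oscillating boundary controls for a nonstandard Cahn–Hilliard system with dynamic boundary condition

Claude

*Autonomous unpublished manuscript*

**Key words:** boundary control; double obstacle potentials; dynamic boundary conditions; boundary layers; relaxation; cheap control.

**Abstract.** We consider Podio-Guidugli's model of phase separation with double obstacle potentials, a no-flux condition for the chemical potential $\mu$, and a control in the dynamic boundary condition for the order parameter. Colli and Sprekels optimized this system over a bounded set of controls. We ask which evolutions can be approximated once the bound is removed.

For smooth data and a coupling function that is constant on no interval, the no-flux condition can be lost in the limit. Within a class of strong solutions that contains all states, the limits are exactly the solutions of the bulk initial value problem with $\mu\ge0$ and $\partial_{\mathbf n}\mu\le0$. The cause is that controls of frequency $\omega$ and amplitude $\omega^{3/4}$ generate a Robin condition for $\mu$, whose coefficient we compute. For a family of targets generated in this way, the optimal tracking cost has the exact order $\beta^{2/5}$ as the control weight $\beta$ tends to zero. The order is $\beta^{1/4}$ if the order parameter is also tracked on the lateral boundary.

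## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with $C^\infty$ boundary $\Gamma$, outward normal $\mathbf n$ and Laplace–Beltrami operator $\Delta_\Gamma$. Fix $T>0$, and put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. We consider the problem of Colli and Sprekels [9] without its control constraints:

$(\mathcal P)$ Minimize
$$
\begin{aligned}
\mathcal J={}&\tfrac{\beta_1}2\|\mu-\hat\mu_Q\|^2_{L^2(Q)}+\tfrac{\beta_2}2\|\rho-\hat\rho_Q\|^2_{L^2(Q)}+\tfrac{\beta_3}2\|\rho_\Gamma-\hat\rho_\Sigma\|^2_{L^2(\Sigma)}\\
&+\tfrac{\beta_4}2\|\rho(T)-\hat\rho_\Omega\|^2_{L^2(\Omega)}+\tfrac{\beta_5}2\|\rho_\Gamma(T)-\hat\rho_\Gamma\|^2_{L^2(\Gamma)}+\tfrac{\beta_6}2\|u\|^2_{L^2(\Sigma)}
\end{aligned}\tag{1.1}
$$
over $u\in\mathcal X:=H^1(0,T;L^2(\Gamma))\cap L^\infty(\Sigma)$, subject to the bulk problem
$$(1+2g(\rho))\mu_t+\mu g'(\rho)\rho_t-\Delta\mu=0\quad\text{in }Q,\tag{1.2}$$
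$$\rho_t-\Delta\rho+\xi+\pi(\rho)=\mu g'(\rho),\quad \xi\in\partial I_{[-1,1]}(\rho)\quad\text{in }Q,\tag{1.3}$$
$$\mu(0)=\mu_0,\quad\rho(0)=\rho_0\quad\text{in }\Omega,\tag{1.4}$$
and, with $\rho_\Gamma=\rho_{|\Sigma}$, to the boundary conditions
$$\partial_{\mathbf n}\mu=0\quad\text{on }\Sigma,\tag{1.5}$$
$$\partial_{\mathbf n}\rho+\partial_t\rho_\Gamma-\Delta_\Gamma\rho_\Gamma+\xi_\Gamma+\pi_\Gamma(\rho_\Gamma)=u,\quad\xi_\Gamma\in\partial I_{[-1,1]}(\rho_\Gamma)\quad\text{on }\Sigma.\tag{1.6}$$
The weights $\beta_i$ are nonnegative, the targets are square integrable, and $I_{[-1,1]}$ is the indicator function of $[-1,1]$.

The model goes back to Podio-Guidugli [14]. Its unknowns are the order parameter $\rho$ and the chemical potential $\mu\ge0$. The control drives a phase transition on the wall, while (1.5) says that the wall is insulated for $\mu$.

The system was analyzed under Neumann conditions in [4, 5] and with (1.6) in [7]. Optimality conditions for controls in a bounded subset of $\mathcal X$ were derived in [8] for logarithmic potentials and in [9] for obstacles. In [6], the chemical potential is controlled directly, through a Robin condition that is part of the model.

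In this paper we ask what the control in (1.6) can achieve when it may be arbitrarily large. It can then essentially prescribe $\rho_\Gamma$, so one might expect to obtain Dirichlet control of $\rho$, with (1.5) unchanged. In fact, the single control acts in the limit as two: it prescribes $\rho_\Gamma$, and it also withdraws chemical potential through the wall. Under the assumptions (A1), (A2) below, we prove the following.

(i) Consider a solution to (1.2)–(1.4) with smooth boundary values $\rho_\Gamma$ in $(-1,1)$ and with
$$
\partial_{\mathbf n}\mu+k(\rho_\Gamma)A^2\mu=0,\qquad k:=\frac{(g')^2}{2\sqrt2\,a\,(1+a)(1+a^2)},\qquad a:=\sqrt{1+2g},\tag{1.7}
$$
where $A\in C_c^\infty(\Sigma)$. It is a limit of states of the insulated system, driven by controls with oscillating part $\omega^{3/4}A\cos\omega t$, as $\omega\to\infty$ (Theorem 3.1).

(ii) A pair $(\mu,\rho)$ with the regularity (2.1) is a limit of states if and only if it solves (1.2)–(1.4) with $\mu\ge0$ and $\partial_{\mathbf n}\mu\le0$ (Theorem 4.1).

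(iii) Let $\beta_1,\beta_2>0$, and let the targets be taken from a solution as in (i) with $\partial_{\mathbf n}\mu\not\equiv0$. As $\beta_6\searrow0$, the optimal value of $(\mathcal P)$ has the exact order $\beta_6^{2/5}$ if $\beta_3=0$, and $\beta_6^{1/4}$ if $\beta_3>0$ (Theorem 5.2).

The idea is as follows. With $\varepsilon=\omega^{-1/2}$, the control makes $\rho$ oscillate with amplitude $\varepsilon^{1/2}$ in a layer of width $\varepsilon$. The product $\mu g'(\rho)\rho_t$ transmits this oscillation to $\mu$. The layer disappears as $\varepsilon\searrow0$, but its contribution to the dissipation $\int|\nabla\mu|^2$ stays of order one. The bulk sees this loss as a flux through the wall. The effect depends on the nonstandard form of (1.2): the classical balance law $\rho_t=\Delta\mu$, $\partial_{\mathbf n}\mu=0$ is linear and is preserved by weak limits.

That large, fast oscillations can change an averaged parabolic problem is known from vibrational control [2] and averaging theory [12]. Quadratic drifts of one sign in parabolic control systems were found by Marbach [13] and by Beauchard and Marbach [1]. The latter also construct systems in which quadratic terms recover infinitely many lost directions. The term in (1.7) is the energy of a corrector, as is the "strange term" of Cioranescu and Murat [3]. To our knowledge, (i)–(iii) have no counterpart in the literature on this model.

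Section 2 contains the assumptions, a stability estimate and the solution of an auxiliary Dirichlet–Robin problem. Sections 3, 4 and 5 prove (i), (ii) and (iii). We write $Q_t=\Omega\times(0,t)$ and $\Sigma_t=\Gamma\times(0,t)$, denote by $d$ the distance to $\Gamma$, and let $C$ stand for constants that may change from line to line.

## 2 General assumptions and preparatory results

Set $H=L^2(\Omega)$, $V=H^1(\Omega)$, $H_\Gamma=L^2(\Gamma)$, and
$$
\mathcal Y:=H^1(0,T;H)\cap L^2(0,T;H^2(\Omega))\cap L^4(0,T;W^{1,6}(\Omega))\cap C^0(\overline Q).\tag{2.1}
$$
We also use $\mathcal Y_\Gamma:=H^1(0,T;H_\Gamma)\cap L^2(0,T;H^2(\Gamma))$ and the norm
$$\|(\mu,\rho)\|_*:=\|\mu\|_{C^0([0,T];H)}+\|\rho\|_{C^0([0,T];H)}+\|\rho_\Gamma\|_{C^0([0,T];H_\Gamma)}.$$
For $v\in\mathcal Y$ with $|v|\le1$ and trace $v_\Gamma\in\mathcal Y_\Gamma$, we put
$$\mathcal Dv:=\partial_{\mathbf n}v+\partial_tv_\Gamma-\Delta_\Gamma v_\Gamma+\pi_\Gamma(v_\Gamma)\in L^2(\Sigma).$$
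The following assumptions hold throughout.

**(A1)** $\mu_0,\rho_0\in H^2(\Omega)$, $\ \mu_0\ge0$, $\ \partial_{\mathbf n}\mu_0=0$, $\ \max|\rho_0|<1$, and $\rho_{0|\Gamma}\in C^\infty(\Gamma)$.

**(A2)** $g,\pi,\pi_\Gamma\in C^\infty[-1,1]$, and $g$ is nonnegative, concave, and constant on no interval.

Compared with [9], we require more smoothness and exclude flat pieces of $g$. By (A2), $g'$ has at most one zero, and $a>1$ on $(-1,1)$. We quote the following result from [7, Thm. 2.1].

**Theorem 2.1:** *For every $u\in\mathcal X$, the system (1.2)–(1.6) has a unique solution such that $\mu\ge0$ and*
$$
\begin{gathered}
\mu\in W^{1,p}(0,T;H)\cap L^p(0,T;H^2(\Omega))\quad\text{for all }p<\infty,\\
\rho\in W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;H^2(\Omega)),\quad \xi\in L^\infty(0,T;H),\\
\rho_\Gamma\in W^{1,\infty}(0,T;H_\Gamma)\cap H^1(0,T;H^1(\Gamma))\cap L^\infty(0,T;H^2(\Gamma)),\quad\xi_\Gamma\in L^\infty(0,T;H_\Gamma).
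\end{gathered}
$$

We call $\mathcal S(u):=(\mu,\rho)$ a *state*. By standard embeddings, $\mathcal S(u)\in\mathcal Y^2$.

**Definition 2.2:** A pair $(\mu,\rho)\in\mathcal Y^2$ is an *absorbing trajectory* if it solves (1.2)–(1.4) with some $\xi\in L^2(Q)$, and if $\mu\ge0$ in $Q$ and $\partial_{\mathbf n}\mu\le0$ a.e. on $\Sigma$. The set of these pairs is denoted by $\mathcal A$.

No boundary condition is imposed on $\rho$ in this definition. Clearly $\mathcal S(\mathcal X)\subset\mathcal A$.

As in the uniqueness proof of [5], we write (1.2) in the form
$$a(\rho)\,\partial_t\big(a(\rho)\mu\big)=\Delta\mu.\tag{2.2}$$
Let $(\mu,\rho)\in\mathcal Y^2$ solve (1.2)–(1.4), and let $\phi\in C^1(\overline Q)$ with $\phi(T)=0$. Testing (2.2) by $\phi/a(\rho)$ gives
$$
\int_\Sigma\frac{\phi}{a(\rho)}\partial_{\mathbf n}\mu=\int_Q\Big(\nabla\mu\cdot\nabla\frac{\phi}{a(\rho)}-a(\rho)\mu\phi_t\Big)-\int_\Omega a(\rho_0)\mu_0\phi(0).\tag{2.3}
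$$
If also $\phi(0)=0$, testing by $\phi\mu$ gives
$$
\int_\Sigma\phi\,\mu\,\partial_{\mathbf n}\mu=\int_Q\Big(\phi|\nabla\mu|^2+\mu\nabla\mu\cdot\nabla\phi-\tfrac12a(\rho)^2\mu^2\phi_t\Big).\tag{2.4}
$$
Moreover, with a constant depending only on the data,
$$
\|\mu\|_{L^\infty(0,T;H)\cap L^2(0,T;V)}+\|\rho_t-\Delta\rho\|_{L^2(Q)}+\|\xi\|_{L^2(Q)}\le C\quad\text{for all }(\mu,\rho)\in\mathcal A.\tag{2.5}
$$
The first bound follows on testing (2.2) by $\mu$. The others follow from (1.3), because $\xi=0$ on $\{|\rho|<1\}$ and $\rho_t=\Delta\rho=0$ a.e. on $\{|\rho|=1\}$.

The next lemma compares an exact solution with an approximate one. Its constant involves no time derivatives of either, which is what allows us to treat fast oscillations.

**Lemma 2.3:** *Let $(\mu,\rho)\in\mathcal A$ satisfy $\partial_{\mathbf n}\mu+\kappa\mu=0$, where $0\le\kappa\in L^\infty(\Sigma)$. Let $(\bar\mu,\bar\rho)\in\mathcal Y^2$ and $\bar\xi\in L^2(Q)$, with $|\bar\rho|\le1$ and $\bar\rho(0)=\rho_0$. Put*
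$$
\begin{gathered}
F_1=a(\bar\rho)\partial_t(a(\bar\rho)\bar\mu)-\Delta\bar\mu,\qquad F_2=\bar\rho_t-\Delta\bar\rho+\bar\xi+\pi(\bar\rho)-\bar\mu g'(\bar\rho),\\
F_3=\partial_{\mathbf n}\bar\mu+\kappa\bar\mu .
\end{gathered}
$$
*Suppose that $L,\delta\ge0$ and $\Lambda\in L^2(0,T)$ satisfy $\|\bar\mu\|_{L^\infty(Q)}+\|\Lambda\|_{L^2(0,T)}\le L$ and*
$$
\int_\Omega\big(|\nabla\bar\mu(t)|^2+|\nabla\bar\rho(t)|^2\big)v^2\le\Lambda(t)\|v\|_H\|v\|_V\quad\text{for all }v\in V\text{ and a.e. }t,\tag{2.6}
$$
$$
\|\bar\mu(0)-\mu_0\|_H+\big\||F_1|+|F_2|\big\|_{L^2(0,T;V^*)}+\|F_3\|_{L^2(\Sigma)}\le\delta,\qquad\int_Q(|\bar\xi|-\bar\xi\bar\rho)\le\delta^2.\tag{2.7}
$$
*Suppose also that one of the following holds:*

*(a) $\bar\rho=\rho$ on $\Sigma$;*

*(b) $\kappa=0$, $(\mu,\rho)=\mathcal S(u)$, $\bar\rho_\Gamma\in\mathcal Y_\Gamma$, and $\|u-\mathcal D\bar\rho\|_{L^2(\Sigma)}\le\delta$.*

*Then $\|(\mu-\bar\mu,\rho-\bar\rho)\|_*\le C\delta$, where $C$ depends only on $L$ and the data, and not on $\kappa$ or $u$.*

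By the inequality $\|v\|_{L^3}^2\le C\|v\|_H\|v\|_V$, condition (2.6) always holds with $\Lambda=C(\|\nabla\bar\mu\|_{L^6}^2+\|\nabla\bar\rho\|_{L^6}^2)$. Hence $L$ can be chosen uniformly on bounded subsets of $\mathcal Y^2$.

**Proof:** Set
$$\eta=\rho-\bar\rho,\qquad\theta=\frac{a(\rho)}{a(\bar\rho)},\qquad z=a(\rho)\mu-a(\bar\rho)\bar\mu,\qquad\zeta=\frac z{a(\rho)}=\mu-\frac{\bar\mu}\theta,$$
and $\Phi=\|\zeta\|_H^2+\|\eta\|_H^2+\|\eta\|_{H_\Gamma}^2$. The function $\theta$ is bounded above and below by positive constants, and
$$
|\theta-\theta^{-1}|\le C|\eta|,\qquad|\nabla\theta|\le C(|\nabla\eta|+|\eta||\nabla\bar\rho|),\qquad|\mu-\bar\mu|\le|\zeta|+C|\eta|.\tag{2.8}
$$

*First estimate.* We have
$$\tfrac12\|\eta(t)\|^2_{H_\Gamma}+\int_{\Sigma_t}\eta\,\partial_{\mathbf n}\eta\le\delta^2+C\int_{\Sigma_t}\eta^2.$$
This is trivial in case (a). In case (b), subtract $\mathcal D\bar\rho$ from both sides of (1.6), test by $\eta$, and use $\xi_\Gamma\eta\ge0$.

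Next, test the difference of (1.3) and the definition of $F_2$ by $\eta$. Here $\xi\eta\ge0$ and $\bar\xi\eta\le|\bar\xi|-\bar\xi\bar\rho$, while $|\mu g'(\rho)-\bar\mu g'(\bar\rho)|\le C(|\zeta|+|\eta|)$. Adding the boundary inequality and using Young's inequality, we obtain
$$
\|\eta(t)\|_H^2+\|\eta(t)\|_{H_\Gamma}^2+\int_0^t\|\eta\|_V^2\le C\delta^2+C\int_0^t\Phi.\tag{2.9}
$$

*Second estimate.* By (2.2), $zz_t=\zeta\Delta\mu-\theta\zeta(\Delta\bar\mu+F_1)$. We integrate by parts and insert $\mu=\zeta+\bar\mu/\theta$. In both cases (a) and (b), $\theta=1$ wherever $\kappa\ne0$. Therefore
$$
\begin{aligned}
\frac12\frac{\mathrm d}{\mathrm dt}\|z\|_H^2+\|\nabla\zeta\|_H^2+\int_\Gamma\kappa\zeta^2
={}&\int_\Omega\Big((\theta-\theta^{-1})\nabla\bar\mu\cdot\nabla\zeta+\frac{\bar\mu}{\theta^2}\nabla\theta\cdot\nabla\zeta+\zeta\nabla\bar\mu\cdot\nabla\theta\Big)\\
&-\int_\Omega\theta\zeta F_1-\int_\Gamma\theta\zeta F_3 .
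\end{aligned}
$$
Put $f=\||F_1|\|_{V^*}+\|F_3\|_{H_\Gamma}$. By (2.8) and then (2.6), the right-hand side is at most
$$
\begin{aligned}
&\tfrac14\|\nabla\zeta\|_H^2+C\|\nabla\eta\|_H^2+C\int_\Omega(|\nabla\bar\mu|^2+|\nabla\bar\rho|^2)(\eta^2+\zeta^2)+Cf\|\zeta\|_V\\
&\qquad\le\tfrac12\|\nabla\zeta\|_H^2+C\|\eta\|_V^2+C(1+\Lambda^2)\Phi+Cf^2.
\end{aligned}
$$
Integrating in time and using (2.9), we find $\Phi(t)\le C\delta^2+C\int_0^t(1+\Lambda^2)\Phi$. Gronwall's lemma and (2.8) finish the proof. ∎

We now construct absorbing trajectories with two independent boundary inputs. Let
$$\mathcal B:=\{b\in C^\infty(\overline\Sigma):\ b(0)=\rho_{0|\Gamma},\ \max|b|<1\}.$$

**Proposition 2.4:** *For $b\in\mathcal B$ and $0\le\kappa\in C^\infty(\overline\Sigma)$, there is a unique pair $\mathcal T(b,\kappa)=(\mu,\rho)\in\mathcal A$ with*
$$\rho=b,\qquad\partial_{\mathbf n}\mu+\kappa\mu=0\qquad\text{on }\Sigma.$$
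*For some $d_0>0$, we have $|\rho|<1$ on $\{d\le2d_0\}\times[0,T]$, and $\mu,\rho$ are of class $C^\infty$ on $\{d\le2d_0\}\times(0,T]$. If $\mu_0>0$ on $\Gamma$, then $\mu>0$ on $\Sigma$.*

**Proof:** Uniqueness follows from Lemma 2.3(a) with $\delta=0$.

For existence, fix $p=11/4$. The space $W^{2,1}_p(Q)$ embeds into a Hölder space, hence compactly into $C^0(\overline Q)$. Gradients of its elements lie in $L^6(Q)$, so $W_p^{2,1}(Q)\subset\mathcal Y$. Also, $H^2(\Omega)\subset W^{2-2/p,p}(\Omega)$.

We use the linear $L^p$ theory ([11, Ch. IV, §9], [10]) in the following form. Let $c>0$ be Hölder continuous on $\overline Q$, $f\in L^p(Q)$ and $v_0\in H^2(\Omega)$. Then $v_t-c\Delta v=f$, $v(0)=v_0$, has a unique solution in $W_p^{2,1}(Q)$, both with a compatible smooth Dirichlet datum and with the above Robin condition. The corresponding estimate depends on $c$ only through its minimum and its Hölder norm. As $p<3$, the Robin problem needs no compatibility condition.

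Given $f\in L^p(Q)$, let $\rho$ solve
$$\rho_t-\Delta\rho+\xi=f,\quad\xi\in\partial I_{[-1,1]}(\rho),\quad\rho_{|\Sigma}=b,\quad\rho(0)=\rho_0.$$
In the Yosida approximation, the term $\xi_\lambda$ replacing $\xi$ vanishes on the parabolic boundary. Testing by $|\xi_\lambda|^{p-2}\xi_\lambda$ gives $\|\xi_\lambda\|_{L^p}\le\|f\|_{L^p}$. Thus the unique solution satisfies $\|\rho\|_{W_p^{2,1}}\le C(1+\|f\|_{L^p})$.

With this $\rho$, consider the linear equation (1.2) with the Robin condition and $\mu(0)=\mu_0$. The map $\mu\mapsto\mu g'(\rho)\rho_t$ is compact from $W_p^{2,1}(Q)$ to $L^p(Q)$, and testing (2.2) by $\mu$ proves uniqueness. The Fredholm alternative therefore yields a solution. Testing by its negative part shows that $\mu\ge0$.

Testing by $\mu$ also bounds $\mu$ in $L^\infty(0,T;H)\cap L^2(0,T;V)\subset L^{10/3}(Q)$, independently of $f$. The inequality $\|\mu\|_{L^\infty}\le\gamma\|\mu\|_{W^{2,1}_p}+C_\gamma\|\mu\|_{L^2}$, valid for all $\gamma>0$, then bounds $\|\mu\|_{W^{2,1}_p}$ in terms of $\|f\|_{L^p}$.

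It follows that $f\mapsto\mu g'(\rho)-\pi(\rho)$ is a compact map of $L^p(Q)$ into a fixed ball. It is continuous, since both subproblems are uniquely solvable and pass to weak limits in $W_p^{2,1}(Q)$. Schauder's theorem gives a fixed point, and hence a solution.

Since $\rho$ is continuous and $\max|b|<1$, we have $|\rho|<1$ and $\xi=0$ near $\overline\Sigma$. Local Schauder regularity, applied alternately to (1.3) and (1.2), gives smoothness there for $t>0$.

Finally, suppose that $\mu(s,t_0)=0$ for some $(s,t_0)\in\Sigma$. Then also $\partial_{\mathbf n}\mu(s,t_0)=0$. By Hopf's lemma and the strong maximum principle, $\mu$ vanishes near $s$ for $0<t\le t_0$. Hence $\mu_0(s)=0$. ∎

## 3 Oscillating controls and the effective boundary condition

In this section we show that the insulated system can imitate the Robin condition (1.7).

**Theorem 3.1:** *Assume (A1), (A2). Let $b\in\mathcal B$, $A\in C_c^\infty(\Sigma)$ and $(\mu^*,\rho^*)=\mathcal T(b,k(b)A^2)$. Define*
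$$u^\varepsilon:=\mathcal D\rho^*+\varepsilon^{-3/2}A\cos(t/\varepsilon^2)\in L^2(\Sigma).$$
*There are $C>0$ and $\varepsilon_0\in(0,1]$ such that, for $0<\varepsilon\le\varepsilon_0$ and every $u\in\mathcal X$ with $\|u-u^\varepsilon\|_{L^2(\Sigma)}\le\varepsilon$, the state $(\mu,\rho)=\mathcal S(u)$ satisfies*
$$
\max_{0\le t\le T}\Big(\|\mu-\mu^*\|_H+\|\rho-\rho^*\|_H+\big\|\rho_\Gamma-b-\varepsilon^{1/2}A\sin(t/\varepsilon^2)\big\|_{H_\Gamma}\Big)\le C\varepsilon.\tag{3.1}
$$

Such controls exist, since $\mathcal X$ is dense in $L^2(\Sigma)$.

**Proof:** We add boundary layers to $(\mu^*,\rho^*)$ so as to satisfy (1.5) exactly, and then apply Lemma 2.3(b).

*Step 1: Profiles.* Decreasing $d_0$, we use the coordinates $x=s-d\,\mathbf n(s)$, $s\in\Gamma$, on $\{d\le2d_0\}$. In them,
$$\Delta=\partial_d^2+h(s,d)\partial_d+\Delta_d,\qquad \partial_{\mathbf n}=-\partial_d,$$
where $h$ is smooth and $\Delta_d$ contains only derivatives in $s$. Put $h_0=h(\cdot,0)$, $\alpha=a(b)>1$ and $\nu=\mu^*_{|\Sigma}$. Let $\mu_d^*,\rho_d^*$ be the values of $\partial_d\mu^*,\partial_d\rho^*$ on $\Sigma$. All these functions are smooth on $\Sigma$.

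A *profile* is a smooth real function $P(s,t,y,\tau)$ on $\Sigma\times[0,\infty)\times\mathbb R$ such that:

- $P$ vanishes for $(s,t)\notin\operatorname{supp}A$;
- $P$ is a trigonometric polynomial in $\tau$;
- $P$ and all its derivatives are $O(e^{-cy})$ for every $c<1/\sqrt2$.

We write $\langle P\rangle$ for the mean in $\tau$. We call $P$ *odd* or *even* if it contains only odd or only even harmonics $e^{il\tau}$. Odd profiles have mean zero, and $\partial_\tau$ is invertible on them.

Let $m\in\{1,\alpha^2\}$, and let $F$ be a profile with $\langle F\rangle=0$. The equation $m\partial_\tau P-\partial_y^2P=F$ is solved, harmonic by harmonic, by
$$
P_l(y)=\frac1{2q_l}\int_0^\infty e^{-q_l|y-y'|}F_l(y')\,\mathrm dy'+c_le^{-q_ly},\qquad q_l=\sqrt{ilm},\quad\operatorname{Re}q_l\ge\tfrac1{\sqrt2}.\tag{3.2}
$$
The coefficients $c_l(s,t)$ allow us to prescribe either $P_l(0)$ or $P_l'(0)$, for $l\neq0$. If these values are zero or come from a profile, then $P$ is a profile.

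Choose a smooth cutoff $\chi(d)$ equal to $1$ on $[0,d_0]$ and supported in $[0,2d_0)$. We set $\bar\rho=\rho^*+\chi R$ and $\bar\mu=\mu^*+\chi M$, where
$$
R=\varepsilon^{1/2}R_1+\varepsilon^{3/2}R_3+\varepsilon^{5/2}R_5,\qquad M=\varepsilon^{1/2}M_1+\varepsilon M_2+\varepsilon^{3/2}M_3 .
$$
The profiles are evaluated at $y=d/\varepsilon$ and $\tau=t/\varepsilon^2$. For $\bar\xi$ we take the selection $\xi^*$ belonging to $\rho^*$. It vanishes on $\{d\le2d_0\}$.

*Step 2: The order parameter.* With $q=(1+i)/\sqrt2$, let
$$R_1=A\operatorname{Im}e^{i\tau-qy}.$$
Then $\partial_\tau R_1=\partial_y^2R_1$, and $\partial_\tau R_1=A\cos\tau$ at $y=0$. Define odd profiles $R_3$ and $R_5$ by
$$
\begin{gathered}
\partial_\tau R_3-\partial_y^2R_3=h_0\partial_yR_1,\qquad\partial_\tau R_3=\partial_yR_1\ \text{ at }y=0,\\
\partial_\tau R_5=\partial_yR_3-\partial_tR_1+\Delta_\Gamma R_1-\pi_\Gamma'(b)R_1 .
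\end{gathered}
$$
These choices cancel the terms of orders $\varepsilon^{-3/2}$ and $\varepsilon^{-1/2}$ in $F_2$. They also cancel the terms of orders $\varepsilon^{-1/2}$ and $\varepsilon^{1/2}$ in $\mathcal D\bar\rho$. Hence
$$|F_2|\le Ce^{-y/2}\quad\text{for }d\le d_0,\qquad|\mathcal D\bar\rho-u^\varepsilon|\le C\varepsilon\quad\text{on }\Sigma.\tag{3.3}$$

*Step 3: The chemical potential.* Since $(\mu^*,\rho^*)$ solves (1.2), we have for $d\le d_0$
$$
F_1=\varepsilon^{-2}\big[(1+2g(\bar\rho))\partial_\tau M+\bar\mu g'(\bar\rho)\partial_\tau R-\partial_y^2M\big]-\varepsilon^{-1}h\,\partial_yM+O(e^{-y/2}).
$$
Write $g_j=g^{(j)}(b)$. Up to errors $O(\varepsilon^{3/2}(1+y)^3)$, Taylor's formula gives
$$
\begin{aligned}
1+2g(\bar\rho)&=\alpha^2+2\varepsilon^{1/2}g_1R_1+\varepsilon Z_1,\\
\bar\mu g'(\bar\rho)&=\nu g_1+\varepsilon^{1/2}(g_1M_1+\nu g_2R_1)+\varepsilon Z_2,
\end{aligned}
$$
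where
$$
Z_1=2g_1y\rho^*_d+g_2R_1^2,\qquad Z_2=g_1(M_2+y\mu_d^*)+g_2(M_1R_1+\nu y\rho_d^*)+\tfrac12\nu g_3R_1^2 .
$$
Consequently, $|F_1|\le Ce^{-y/2}$ for $d\le d_0$, provided that
$$\alpha^2\partial_\tau M_j-\partial_y^2M_j+G_j=0,\qquad j=1,2,3,\tag{3.4}$$
with
$$
\begin{aligned}
G_1&=\nu g_1\partial_\tau R_1,\\
G_2&=2g_1R_1\partial_\tau M_1+(g_1M_1+\nu g_2R_1)\partial_\tau R_1,\\
G_3&=2g_1R_1\partial_\tau M_2+Z_1\partial_\tau M_1+\nu g_1\partial_\tau R_3+Z_2\partial_\tau R_1-h_0\partial_yM_1 .
\end{aligned}
$$

For $j=1$, a solution with $\partial_yM_1=0$ at $y=0$ is the odd profile
$$M_1=\nu g_1A\operatorname{Im}\big(e^{i\tau}\psi(y)\big),\qquad\psi(y)=-\frac{e^{-qy}-\alpha^{-1}e^{-\alpha qy}}{\alpha^2-1}.$$

The profile $G_2$ is then even, and its mean need not vanish. Integration by parts in $\tau$ gives
$$\langle G_2\rangle=-g_1\langle M_1\partial_\tau R_1\rangle=-\tfrac12\nu g_1^2A^2\operatorname{Im}\big(\psi(y)e^{-\bar qy}\big).$$
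Since $q+\bar q$ is real,
$$
\operatorname{Im}\int_0^\infty\psi e^{-\bar qy}\,\mathrm dy=\frac1{\alpha(\alpha^2-1)}\operatorname{Im}\frac1{\alpha q+\bar q}=-\frac1{\sqrt2\,\alpha(1+\alpha)(1+\alpha^2)} .
$$
By the definition of $k$ in (1.7), we conclude that
$$\int_0^\infty\langle G_2\rangle\,\mathrm dy=k(b)A^2\nu.\tag{3.5}$$

Define the mean of $M_2$ by $\langle M_2\rangle(y)=\int_y^\infty(y'-y)\langle G_2\rangle(y')\,\mathrm dy'$. Determine its other harmonics from (3.2), with zero derivative at $y=0$. Then $M_2$ is an even profile solving (3.4), and (3.5) shows that $\partial_yM_2=-k(b)A^2\nu$ at $y=0$.

Now $Z_1$ and $Z_2$ contain only even harmonics, so $G_3$ is an odd profile. Thus (3.2) provides $M_3$ with $\partial_yM_3=0$ at $y=0$. Altogether,
$$\partial_{\mathbf n}\bar\mu=\partial_{\mathbf n}\mu^*-\partial_yM_2|_{y=0}=\partial_{\mathbf n}\mu^*+k(b)A^2\mu^*=0\quad\text{on }\Sigma.\tag{3.6}$$

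*Step 4: Comparison.* For $d\ge d_0$, all layer terms in $F_1$ and $F_2$ are $O(\varepsilon^{-2}e^{-3d/(5\varepsilon)})$. Hence, throughout $Q$,
$$
|F_1|+|F_2|\le Ce^{-d/(2\varepsilon)},\qquad|\nabla(\bar\mu-\mu^*)|^2+|\nabla(\bar\rho-\rho^*)|^2\le C\varepsilon^{-1}e^{-d/(2\varepsilon)}.
$$
The trace inequality on the surfaces parallel to $\Gamma$ yields
$$\int_\Omega e^{-d/(2\varepsilon)}|v|\le C\varepsilon\|v\|_{W^{1,1}(\Omega)}.$$
Applied to $v\in V$, this gives $\||F_1|+|F_2|\|_{V^*}\le C\varepsilon$. Applied to $v^2$, it gives (2.6) with $L$ independent of $\varepsilon$.

For small $\varepsilon$ we have $|\bar\rho|\le1$. Moreover, $\bar\xi\bar\rho=\xi^*\rho^*=|\bar\xi|$, and the layers vanish at $t=0$. In view of (3.3) and (3.6), Lemma 2.3(b) gives $\|\mathcal S(u)-(\bar\mu,\bar\rho)\|_*\le C\varepsilon$.

Finally, $\|\chi M\|_H+\|\chi R\|_H\le C\varepsilon$, and $R=\varepsilon^{1/2}A\sin\tau+O(\varepsilon^{3/2})$ at $y=0$. This proves (3.1). ∎

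## 4 The limits of states

We now show that, within $\mathcal Y^2$, every absorbing flux arises in the limit and no other flux does.

**Theorem 4.1:** *Assume (A1), (A2). For $(\mu^*,\rho^*)\in\mathcal Y^2$, the following are equivalent:*

*(i) there are $u_n\in\mathcal X$ with $\mathcal S(u_n)\to(\mu^*,\rho^*)$ in $L^2(Q)^2$;*

*(ii) $(\mu^*,\rho^*)\in\mathcal A$;*

*(iii) there are $u_n\in\mathcal X$ with $\|\mathcal S(u_n)-(\mu^*,\rho^*)\|_*\to0$.*

*Moreover, the trajectories $\mathcal T(b,k(b)A^2)$ with $b\in\mathcal B$ and $A\in C_c^\infty(\Sigma)$ are dense in $\mathcal A$ for $\|\cdot\|_*$.*

**Proof:** Clearly (iii) implies (i).

*Step 1: (i) implies (ii).* Let $(\mu_n,\rho_n)=\mathcal S(u_n)$. The limit satisfies $\mu^*\ge0$ and $|\rho^*|\le1$. By (2.5), along a subsequence, $\nabla\mu_n\rightharpoonup\nabla\mu^*$ and $\xi_n\rightharpoonup\xi^*$ in $L^2(Q)$. Maximal monotonicity gives (1.3) for the limit.

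Let $\Omega'\Subset\Omega$. By (2.5) and interior estimates for the heat equation, $\rho_n$ is bounded in $H^1(0,T;L^2(\Omega'))\cap L^2(0,T;H^2(\Omega'))$. Hence $\rho^*(0)=\rho_0$, and $\rho_n\to\rho^*$ strongly in $L^2(0,T;H^1(\Omega'))$. We can thus pass to the limit in (2.3) when $\phi$ vanishes near $\overline\Sigma$. This gives (1.2) and $\mu^*(0)=\mu_0$.

Now take $\phi\ge0$ in (2.4). For $(\mu_n,\rho_n)$, the left-hand side is zero. On the right, the first term is weakly lower semicontinuous and the others converge. Using (2.4) for the limit, we obtain $\int_\Sigma\phi\,\mu^*\partial_{\mathbf n}\mu^*\le0$. Therefore $\partial_{\mathbf n}\mu^*\le0$ a.e. on the part of $\Sigma$ where $\mu^*>0$.

The same inequality holds a.e. where $\mu^*=0$. Indeed, on almost every normal segment, $\mu^*$ is a nonnegative $H^2$ function, so its inward derivative at a boundary zero is nonnegative.

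*Step 2: Density.* Let $(\mu^*,\rho^*)\in\mathcal A$, with selection $\xi^*$. We first find functions $\bar\rho_n=\rho_0+\psi_n$, with $\psi_n\in C^\infty(\overline Q)$ and $\psi_n(0)=0$, such that
$$\bar\rho_n\to\rho^*\ \text{ in }\mathcal Y,\qquad\max|\bar\rho_n|<1,\qquad g'(\bar\rho_n)\ne0\ \text{ a.e. on }\Sigma.$$
The function $\rho_0+(1-\frac1n)(\rho^*-\rho_0)$ has maximum modulus less than $1$. Extend its second summand by zero for $t<0$, shift it slightly forward in time, extend it across $\Gamma$, and mollify. This gives the first two properties.

For the third, add $ct$ with a small constant $c$. Since $g'$ has at most one zero, the sets $\{g'(\bar\rho_n+ct)=0\}\subset\Sigma$ are disjoint for different $c$. All but countably many of them are therefore null sets.

Put $b_n=\bar\rho_{n|\Sigma}\in\mathcal B$ and $\bar\mu_n=\mu^*+1/n$. On $\Sigma$, the function $w_n=k(b_n)\bar\mu_n$ is bounded and a.e. positive, while $j=-\partial_{\mathbf n}\mu^*\in L^2(\Sigma)$ is nonnegative. By dominated convergence,
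$$w_n\min\{N,(j/w_n)^{1/2}\}^2\to j\quad\text{in }L^2(\Sigma)\text{ as }N\to\infty.$$
Approximating the minimum in $L^4(\Sigma)$, we find $A_n\in C_c^\infty(\Sigma)$ with $\|w_nA_n^2-j\|_{L^2(\Sigma)}\le1/n$.

Let $\kappa_n=k(b_n)A_n^2$. We apply Lemma 2.3(a) to $\mathcal T(b_n,\kappa_n)$ and $(\bar\mu_n,\bar\rho_n,\xi^*)$. Convergence in $\mathcal Y^2$ shows that $L$ can be chosen independently of $n$, and that $F_1,F_2\to0$ in $L^2(Q)$. Furthermore, $F_3=w_nA_n^2-j\to0$ in $L^2(\Sigma)$, and
$$\int_Q(|\xi^*|-\xi^*\bar\rho_n)=\int_Q\xi^*(\rho^*-\bar\rho_n)\to0.$$
The constant in the lemma does not depend on $\kappa_n$. Hence $\|\mathcal T(b_n,\kappa_n)-(\mu^*,\rho^*)\|_*\to0$.

*Step 3: (ii) implies (iii).* By Theorem 3.1, each $\mathcal T(b_n,\kappa_n)$ is a limit of states in the norm $\|\cdot\|_*$. A diagonal sequence has the required property. ∎

Let $J^*(\beta_6)$ denote the infimum in $(\mathcal P)$, and let $\mathcal J_0(\mu,\rho)$ be the sum of the first five terms of (1.1).

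**Corollary 4.2:** *The sets $\mathcal S(\mathcal X)$ and $\mathcal A$ have the same closure in $L^2(Q)^2$. For arbitrary square integrable targets,*
$$\lim_{\beta_6\searrow0}J^*(\beta_6)=J^*(0)=\inf_{\mathcal A}\mathcal J_0.$$

**Proof:** The first equality follows by letting $\beta_6\searrow0$ for each fixed control. The rest follows from Theorem 4.1 and the continuity of $\mathcal J_0$ for $\|\cdot\|_*$. ∎

## 5 The cheap control limit

It remains to determine the price of absorption. Throughout this section, we fix $(\mu^*,\rho^*)\in\mathcal A$ with $\rho_\Gamma^*\in\mathcal Y_\Gamma$. By (2.3), the no-flux condition survives along any sequence of states with $\rho_n\to\rho^*$ strongly in $L^2(0,T;V)$. The next estimate shows how large the controls must be to prevent such convergence.

**Proposition 5.1:** *For $u\in\mathcal X$ and $(\mu,\rho)=\mathcal S(u)$, put $\eta=\rho-\rho^*$ and*
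$$E=\|\eta\|_{L^2(Q)},\quad B=\|\eta\|_{L^2(\Sigma)},\quad G=\|\eta\|_{L^2(0,T;V)},\quad U=1+\|u\|_{L^2(\Sigma)}.$$
*Then, with $C$ independent of $u$,*
$$G^2\le C\big(E+B+(B^3U)^{1/2}\big),\tag{5.1}$$
$$G^2\le C\big(E^{2/3}+(E^3U^2)^{2/5}\big).\tag{5.2}$$

**Proof:** The obstacles give $E,B\le C$. We have $\eta(0)=0$, and $\|\eta_t-\Delta\eta\|_{L^2(Q)}\le C$ by (2.5). Set
$$N=\|\partial_{\mathbf n}\eta\|_{L^2(\Sigma)},\qquad D=1+\|\partial_t\eta_\Gamma\|_{L^2(\Sigma)}+\|\Delta_\Gamma\eta_\Gamma\|_{L^2(\Sigma)}.$$

*First estimate.* We test $\eta_t-\Delta\eta$ by $\eta$ and by $\eta_t$. The second test is justified by mollification in time. This gives
$$G^2\le BN+CE,\qquad\|\eta_t\|_{L^2(Q)}^2+\|\Delta\eta\|_{L^2(Q)}^2\le C(1+ND).\tag{5.3}$$

*Second estimate.* Let $X$ be a smooth vector field on $\overline\Omega$ that equals $\mathbf n$ on $\Gamma$. Rellich's identity reads
$$
\int_\Gamma\big(|\partial_{\mathbf n}\eta|^2-|\nabla_\Gamma\eta|^2\big)=\int_\Omega\Big(2(X\cdot\nabla\eta)\Delta\eta+2(\nabla X)\nabla\eta\cdot\nabla\eta-(\operatorname{div}X)|\nabla\eta|^2\Big).
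$$
Since $\|\nabla_\Gamma\eta\|^2_{L^2(\Sigma)}\le BD$, it follows from (5.3) that
$$N^2\le BD+C\big(G^2+G+G(ND)^{1/2}\big).$$
By Young's inequality,
$$N\le C\big(1+G+(BD)^{1/2}+G^{2/3}D^{1/3}\big).\tag{5.4}$$
Inserting this in (5.3) yields
$$G^2\le C\big(E+B+BG+(B^3D)^{1/2}+(B^3D)^{1/3}G^{2/3}\big),$$
and therefore
$$G^2\le C\big(E+B+(B^3D)^{1/2}\big).\tag{5.5}$$
In particular, $G\le CD^{1/4}$. Then (5.4) gives $N\le CD^{1/2}$.

*Third estimate.* Both $\partial_t\rho_\Gamma$ and $\Delta_\Gamma\rho_\Gamma$ vanish a.e. on $\{|\rho_\Gamma|=1\}$, and $\xi_\Gamma=0$ elsewhere. Thus (1.6) implies
$$|\partial_t\rho_\Gamma-\Delta_\Gamma\rho_\Gamma|\le|u|+|\partial_{\mathbf n}\rho|+C.$$
As $\rho^*_\Gamma\in\mathcal Y_\Gamma$ and $\eta(0)=0$, the $L^2$ estimate for the heat equation on $\Gamma$ gives $D\le C(U+N)\le C(U+D^{1/2})$. Hence $D\le CU$, and (5.5) proves (5.1).

Finally, insert the trace inequality $B^2\le CEG$ in (5.1). We obtain
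$$G^2\le C\big(E+(EG)^{1/2}+(E^3U^2)^{1/4}G^{3/4}\big),$$
and Young's inequality gives (5.2). ∎

**Theorem 5.2:** *Assume (A1), (A2) and $\beta_1,\beta_2>0$. Let $(\mu^*,\rho^*)\in\mathcal A$ with $\rho^*_\Gamma\in\mathcal Y_\Gamma$, and choose the targets*
$$(\hat\mu_Q,\hat\rho_Q,\hat\rho_\Sigma,\hat\rho_\Omega,\hat\rho_\Gamma)=\big(\mu^*,\rho^*,\rho_\Gamma^*,\rho^*(T),\rho_\Gamma^*(T)\big).$$
*Put $\sigma=2/5$ if $\beta_3=0$, and $\sigma=1/4$ if $\beta_3>0$. There are $c,C>0$ such that the following hold for all $\beta_6\in(0,1]$.*

*(i) If $\partial_{\mathbf n}\mu^*\equiv0$, then $J^*(\beta_6)\le C\beta_6$.*

*(ii) If $\partial_{\mathbf n}\mu^*\not\equiv0$, then $J^*(\beta_6)\ge c\beta_6^\sigma$.*

*(iii) If $(\mu^*,\rho^*)=\mathcal T(b,k(b)A^2)$ with $b\in\mathcal B$ and $A\in C_c^\infty(\Sigma)$, then $J^*(\beta_6)\le C\beta_6^\sigma$.*

*In particular, $J^*(\beta_6)$ has the exact order $\beta_6^\sigma$ in case (iii) whenever $\mu_0>0$ on $\Gamma$ and $g'(b)A\not\equiv0$.*

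**Proof:** (i) Take $u_n\in\mathcal X$ with $u_n\to\mathcal D\rho^*$ in $L^2(\Sigma)$. By Lemma 2.3(b), $\mathcal J_0(\mathcal S(u_n))\to0$. Hence $J^*(\beta_6)\le\frac{\beta_6}2\|\mathcal D\rho^*\|^2_{L^2(\Sigma)}$.

(ii) Suppose that the claim is false. Then there are weights $\beta_6=\gamma_n\in(0,1]$ and controls $u_n$ whose cost is at most $\gamma_n^\sigma/n$. Their states converge to $(\mu^*,\rho^*)$ in $L^2(Q)^2$. In the notation of Proposition 5.1,
$$E_n^2+\beta_3B_n^2\le C\gamma_n^\sigma/n,\qquad U_n^2\le C\gamma_n^{\sigma-1}.$$
By the choice of $\sigma$,
$$
\begin{aligned}
E_n^3U_n^2&\le Cn^{-3/2}\gamma_n^{5\sigma/2-1}=Cn^{-3/2}&&\text{if }\beta_3=0,\\
B_n^3U_n&\le Cn^{-3/2}\gamma_n^{2\sigma-1/2}=Cn^{-3/2}&&\text{if }\beta_3>0.
\end{aligned}
$$
Thus (5.2) or (5.1), respectively, shows that $\rho_n\to\rho^*$ strongly in $L^2(0,T;V)$. Consequently, $\phi/a(\rho_n)\to\phi/a(\rho^*)$ in the same space, for every test function $\phi$ in (2.3).

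Since $\nabla\mu_n\rightharpoonup\nabla\mu^*$ in $L^2(Q)$, the right-hand side of (2.3) passes to the limit. It vanishes for every $n$, so $\int_\Sigma\phi\,\partial_{\mathbf n}\mu^*/a(\rho^*)=0$ for all such $\phi$. This contradicts $\partial_{\mathbf n}\mu^*\not\equiv0$.

(iii) Use the controls of Theorem 3.1. Since $A$ vanishes near $t=T$, estimate (3.1) gives
$$J^*(\beta_6)\le C\big(\varepsilon^2+\beta_3\varepsilon+\beta_6\varepsilon^{-3}\big)\quad\text{for }0<\varepsilon\le\varepsilon_0.$$
Choose $\varepsilon=\varepsilon_0\beta_6^{1/5}$ if $\beta_3=0$, and $\varepsilon=\varepsilon_0\beta_6^{1/4}$ otherwise.

For the last assertion, Proposition 2.4 gives $\mu^*>0$ on $\Sigma$. Hence $\partial_{\mathbf n}\mu^*=-k(b)A^2\mu^*\not\equiv0$, and (ii) applies. ∎

**Remark 5.3:** Limits of states that lie outside $\mathcal Y^2$ are described here only as limits of absorbing trajectories (Corollary 4.2); we give no intrinsic boundary condition for them. Also, the upper bound in Theorem 5.2(iii) is proved for the dense family of Theorem 4.1, and not for every target to which the lower bound applies.
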